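# Coded ROBE Arrays: The Exact Distortion Exponent of Two Hashed Fetches in Dimension 16 and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Offset Block Embedding (ROBE) array replaces an embedding table by one circular array, from which each token reads $t$ contiguous windows at hashed offsets. We ask how accurately any scheme with this access pattern can represent a table. Our model has $N\to\infty$ unit vectors in $\mathbb R^D$, $r$ bits per token and windows of $W$ bits. Hashing is independent across tokens, decoders are arbitrary, computation is unlimited, and quality is average cosine similarity.

For $t=2$ and $D\ge16$, at every fixed rate, we prove that the smallest possible gap to Shannon's limit is $2^{-\rho W}$, up to factors polynomial in $W$. Here $\rho$ is the positive root of
$$t\,(1-e^{-E(\rho)})=\rho\, r\ln 2,$$
and $E$ is an explicit Gallager function. The same formula holds for all $t\ge2$ and $D\ge2$ when $r\ln2\ge t$. The lower bound covers every decoder and every offset distribution. The upper bound uses ROBE's independent uniform offsets with a nonlinear decoder. In these regimes, aligned blocks achieve less than $1-1/t$ times the optimal exponent. At $1000\times$ compression of 32-bit entries and $D\ge16$, we determine the exponent to within 3% for every $t\ge2$.

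## 1 Introduction

Embedding tables dominate the memory of recommendation models, and reading them dominates inference time. Desai, Chou and Shrivastava [1] address both costs with ROBE. They cut each embedding into $t=D/Z$ chunks of $Z$ numbers and read each chunk from a hashed position in a shared array. They report $1000\times$ compression of a benchmark model at its target quality.

**Existing theory does not say how much room is left.** The analysis in [1] shows that ROBE has lower variance than feature hashing, and it counts memory fetches. It leaves open whether a different scheme could store much more with the same memory and the same fetches.

**Shannon's limit ignores fetches.** Rate–distortion theory gives the best average cosine $c_*$ obtainable with $r$ bits per token. Its decoder may inspect the whole array. We study the *gap* below $c_*$ that remains when a token sees only $t$ hashed windows of $W$ bits.

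**Variance does not explain the offsets.** ROBE lets a window start anywhere, although this can cost an extra cache line. With independent random signs, hashing chunks to disjoint aligned blocks gives the same inner-product variance. A benefit of unaligned offsets must therefore appear in another quantity.

We determine the exponential rate at which the gap closes as $W$ grows. The answer is exact for two windows when $D\ge16$, and for $t\ge2$ windows when $r\ln2\ge t$.

**What does this say about improving ROBE?**

**(1) Uniform offsets have the optimal exponent.** In the two regimes above, no better exponent comes from correlating a token's offsets, skewing their distribution, or giving its windows unequal lengths.

**(2) Alignment has a provable cost.** With two windows and $D\ge16$, random offsets give more than twice the exponent of any aligned hashed scheme.

**(3) The second fetch changes the type of convergence.** One hashed window leaves a gap of at least $W^{-O(1)}$. Two windows make it exponentially small.

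**Our approach:** We relate this compression problem to local errors in a communication problem. Some short stretches of the array are read by unusually few tokens. The possible contents of such a stretch cannot all be well separated, so some of its bits are wasted. A sphere-packing argument measures the waste for every decoder. A second-moment argument shows that, in the regimes above, random offsets incur no larger loss, up to polynomial factors.

**Caveat:** The results concern representation and make no claim about training or AUC. Our decoder is a random function, whose description is not charged to memory, and our encoder is an exhaustive search. The exact exponent assumes independent hashing of tokens. For other layouts, including the limited-independence hash functions implemented in [1], we prove a weaker exponential lower bound.

## 2 Related Work

### 2.1 Compression with local access

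**(1) Parameter sharing:** ROBE builds on feature hashing [2] and HashedNet [3]. Desai and Shrivastava [4] give memory upper bounds for parameter-shared tables using Johnson–Lindenstrauss transforms. These analyses concern linear recovery maps.

**(2) Locally decodable lossy codes:** Makhdoumi et al. [5] and Mazumdar et al. [6] obtain excess rate $O(\log q/q)$ with $q$ queried bits by coding disjoint blocks. This is the optimal order for block codes [7].

**(3) Sparse-graph codes:** Low-density generator matrix codes approach the rate–distortion limit rapidly as the number of queried bits grows, but those bits are scattered through memory. Martinian and Wainwright [8] analyze such codes by the second-moment method. Ciliberti et al. [9] study random nonlinear gates using statistical physics, and our decoder is a random gate in this sense. Kudekar and Urbanke [10] prove lower bounds for binary linear decoders. We know of no earlier matching exponents for arbitrary decoders with a fixed number of contiguous reads.

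### 2.2 Overlapping windows and error exponents

**(1) Cuckoo hashing:** The closest precedent for the benefit of overlap is due to Lehman and Panigrahy [11], with exact load thresholds later found by Walzer [12]. They show that two overlapping windows waste fewer cells than two aligned buckets. Formally substituting the noiseless function $E(\rho)=\rho r\ln2$ into our equation at $t=2$ gives $x=2(1-e^{-x})$. Its root $1.59\ldots$ is the constant in [11]. In that setting each cell belongs to one key, whereas our tokens share bits through arbitrary codes.

**(2) Channel coding:** We use Gallager's function and fractional-moment method [13]. Our two local lower bounds adapt the sphere-packing and zero-rate arguments of Shannon, Gallager and Berlekamp [14]. The relation between our unaligned and aligned exponents parallels the one between convolutional and block codes [15].

**(3) Second moments:** We restrict the second moment to solutions with small clusters, as in Coja-Oghlan and Vilenchik [16]. We then apply concentration, as in Frieze [17].

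## 3 Coded ROBE Arrays

### 3.1 Schemes with $t$ fetches

Fix $D\ge2$, $r>0$ and an integer $t\ge1$. A *table* consists of unit vectors $x_1,\dots,x_N\in\mathbb R^D$. The memory is a circular array $M\in\{0,1\}^m$, where $m=\lfloor rN\rfloor$.

A *scheme* assigns two things to each token $a$:

- a *layout*, which is a union of at most $t$ circular intervals of total length at most $tW$;
- a *decoder*, which returns a unit vector $y_a(M)$ depending only on the bits in that layout.

Both may be random, but they are independent of the table.

A scheme is **hashed** if the $N$ layouts are independent and identically distributed. Their common distribution is arbitrary, and the decoders may depend on all the layouts. For example, any fixed map from identifiers to layouts gives a hashed scheme when the identifiers are drawn i.i.d.

A hashed scheme is **aligned** if every layout consists of at most $t$ blocks from a fixed family of $\lfloor m/W\rfloor$ disjoint $W$-bit intervals.

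ROBE-$Z$ with fully random hashing, 32-bit entries and normalized outputs is a hashed scheme with $t=D/Z$ and $W=32Z$.

### 3.2 The gap

Let $T$ be one coordinate of a uniformly random unit vector, and set $\Lambda(x)=\ln\mathbb E e^{xT}$. Put $R=r\ln2$, and define $\lambda>0$ and $c_*$ by
$$\lambda\Lambda'(\lambda)-\Lambda(\lambda)=R,\qquad c_*=\Lambda'(\lambda).$$
The number $c_*$ is Shannon's limit on the average cosine for a uniformly random table. The gap of a scheme is
$$\Delta=c_*-\inf_{x_1,\dots,x_N}\ \mathbb E\max_M\frac1N\sum_{a=1}^N\langle x_a,y_a(M)\rangle .$$
The best hashed gap is
$$\Delta_t(W)=\liminf_{N\to\infty}\ \inf_{\text{hashed schemes}}\Delta .$$
Our upper bound holds for every table. Our lower bounds already hold for a uniformly random table.

### 3.3 Coded ROBE vs ROBE

*Coded ROBE* keeps the layout of ROBE: each token reads $t$ windows of $W$ bits at independent uniform offsets. It replaces concatenation by a random decoder. For each token $a$ and each string $v\in\{0,1\}^{tW}$, draw an independent uniform unit vector $f_a(v)$. The output is $f_a$ applied to the contents of the windows.

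Offsets are measured in bits. Rounding each window outward to boundaries of $g$-bit words adds fewer than $2g$ bits, so a fixed word size does not affect the exponent achieved.

## 4 Theoretical Considerations

Throughout, constants may depend on $D,r,t$. The window length $W$ is sufficiently large, and $N\to\infty$ with $W$ fixed. For $\rho\ge0$, define
$$E(\rho)=\Lambda(\lambda)-(1+\rho)\Lambda\!\left(\frac{\lambda}{1+\rho}\right),\qquad F(\rho)=\frac tR\left(1-e^{-E(\rho)}\right).$$
The function $F$ is increasing, strictly concave and bounded, with $F(0)=0$ and $F'(0)=t$ (Section 7.1). For $t\ge2$ it therefore has a unique positive fixed point $\rho_t$, and $0<F'(\rho_t)<1$. Set
$$\kappa_t=\min\{\rho_t,F(1)\},\qquad \sigma_t=\frac tR\left(1-e^{-\Lambda(\lambda)/2}\right),\qquad \alpha_t=\max_{\rho\ge0}\,\bigl(F(\rho)-\rho\bigr).$$
All proofs are in the Appendix.

### 4.1 Upper bound: two windows close the gap exponentially

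**Theorem 1.** *For $t\ge2$, Coded ROBE satisfies*
$$\limsup_{N\to\infty}\Delta\le C\left(W2^{-\kappa_tW}+2^{-tW/2}\right).$$

**Intuition:** Changing a stretch of $L$ bits affects about $t(W+L)/r$ tokens. Those tokens carry about $t(W+L)$ bits of information, which is much more than $L$. Only rarely do they fail to distinguish the contents of the stretch.

### 4.2 Lower bounds for arbitrary decoders

**Theorem 2.** *For any sequence of schemes, put $\underline\Delta=\liminf_{N\to\infty}\Delta$.*

*(a) If the schemes are hashed and $t\ge2$, then $\underline\Delta\ge W^{-C}2^{-\rho_tW}$. If they are hashed and $t=1$, then $\underline\Delta\ge W^{-C}$.*

*(b) If they are hashed, then $\underline\Delta\ge2^{-\sigma_tW-C\sqrt W}$.*

*(c) If they are hashed and aligned, and $t\ge2$, then $\underline\Delta\ge W^{-C}2^{-\alpha_tW}$. Moreover, $\alpha_t<(1-1/t)\rho_t$.*

*(d) With no assumption on the joint distribution of the layouts, $\underline\Delta\ge2^{-t\Lambda(\lambda)W/(2R)-C\sqrt W}$.*

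**Intuition:** The dominant defect of length $L$ costs about $2^{\rho L-F(\rho)(W+L)}$. At the fixed point of $F$, the dependence on $L$ cancels. In an aligned array, a whole block of $W$ bits is met by only about $tW/r$ tokens. This gives the larger cost $2^{\rho W-F(\rho)W}$.

### 4.3 When the bounds meet

**Theorem 3.** *Let $t\ge2$.*

*(a) If $\rho_t\le1$, then*
$$W^{-C}\,2^{-\rho_tW}\ \le\ \Delta_t(W)\ \le\ CW\,2^{-\rho_tW},$$
*and Coded ROBE attains the upper bound. The condition $\rho_t\le1$ holds whenever $R\ge t$. It also holds at every rate when $t=2$ and $D\ge16$.*

*(b) Suppose that $D\ge16$, $2R<D$, and $\delta:=(R/D)(1-2R/D)^{-4}<1$. Then*
$$2^{-\kappa_tW/(1-\delta)-C\sqrt W}\ \le\ \Delta_t(W)\ \le\ CW\,2^{-\kappa_tW}.$$

**Intuition:** The condition $\rho_t\le1$ is the range in which random coding meets sphere packing. Outside that range, the zero-rate bound is nearly tight when there are few bits per coordinate.

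## 5 Comparison with Baselines

The table summarizes the results for $D\ge16$.

| Hashed access pattern | Gap to Shannon's limit |
|---|---|
| One window, any decoder | at least $W^{-C}$ |
| Two aligned blocks, any decoder | at least $W^{-C}2^{-\alpha_2W}$, with $\alpha_2<\rho_2/2$ |
| Two windows, any offset distribution and decoder | at least $W^{-C}2^{-\rho_2W}$ |
| Two windows, Coded ROBE | at most $CW2^{-\rho_2W}$ |

Compressing 32-bit entries by $1000\times$ means $r=0.032D$. Then $\delta<0.027$, so Theorem 3(b) determines the exponent to within 3% for every $t\ge2$.

At this compression with $D=128$, evaluating the formulas gives $\rho_2\approx0.39$ and $\alpha_2\approx0.07$. Aligned blocks thus need asymptotically more than five times the window length to reach the same gap. These numbers are not experimental measurements.

## 6 Conclusion

For two hashed fetches and $D\ge16$, ROBE's layout with a suitable decoder has the best possible distortion exponent. The same holds for $t\ge2$ fetches when $r\ln2\ge t$. In both cases aligned blocks are strictly worse. We leave open the exact exponent when $\rho_t>1$, and whether an efficient encoder can attain $\rho_t$.

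## 7 Appendix

### 7.1 Preliminaries

Put $\imath=\lambda T-\Lambda(\lambda)$ and $\varphi(s)=\ln\mathbb Ee^{s\imath}$. Then $\varphi(0)=\varphi(1)=0$ and $\varphi'(1)=R$. With $s=1/(1+\rho)$,
$$E(\rho)=-(1+\rho)\varphi(s),\qquad E'(\rho)=s\varphi'(s)-\varphi(s),\qquad \varphi'(s)=(1+\rho)E'(\rho)-E(\rho).\tag{1}$$
The function $s\varphi'(s)-\varphi(s)$ vanishes at $0$ and has derivative $s\varphi''(s)>0$ for $s>0$. Hence $E'$ is positive and strictly decreasing, with $E'(0)=R$. This gives the stated properties of $F$. For $t\ge2$ it also follows that $\kappa_t=F(\min\{\rho_t,1\})$, and that $\rho_t\le1$ exactly when $F(1)\le1$.

For unit vectors $x,y$, write $\imath(x,y)=\lambda\langle x,y\rangle-\Lambda(\lambda)$. If either vector is uniform and the other is fixed, this has the law of $\imath$.

### 7.2 Analysis 1: the gap of Coded ROBE (Theorem 1)

Fix a table. Let $\varepsilon=C_0W2^{-\kappa_tW}$, with $C_0$ chosen below. We choose the array using only the first $n=\lfloor(1-\varepsilon)N\rfloor$ tokens. The other decoders are independent of this choice, so each remaining token has expected cosine zero. Put
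$$I(M)=\sum_{a\le n}\imath(x_a,y_a(M)).$$

**Step 1: counting differences between arrays.** For $z\in\{0,1\}^m$, let $S(z)\subseteq\mathbb Z_m$ be the set of offsets whose window contains a $1$ of $z$. Write $u=|S(z)|/m$ and $q=1-u$. A token sees different contents in $M$ and $M\oplus z$ exactly when one of its offsets lies in $S(z)$. We then call it *changed*. This has probability $p=1-q^t$.

A proper subset of $\mathbb Z_m$ is determined by the starts and lengths of its maximal runs. For nonnegative weights $v_k$, it follows that
$$\sum_{A\subsetneq\mathbb Z_m}\ \prod_{\text{runs of }A}v_{\text{length}}\le\Bigl(1+\sum_kv_k\Bigr)^m\le\exp\Bigl(m\sum_kv_k\Bigr).\tag{2}$$

Let $\nu(S)$ count the $z$ with $S(z)=S$. If $S(z)$ is proper, each of its runs has length $k\ge W$ and contains only $k-W+1$ positions at which $z$ can be nonzero. Thus, for $0<\rho\le1$ and $\beta>\rho$, applying (2) with $v_k=2^{\rho(k-W+1)-\beta k}\mathbf 1_{k\ge W}$ gives
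$$\sum_{S\subsetneq\mathbb Z_m}\nu(S)^\rho\,2^{-\beta|S|}\le\exp\left(\frac{2m\,2^{-\beta W}}{1-2^{\rho-\beta}}\right).\tag{3}$$

If $z\ne0$, a run of length $k$ in the complement of $S(z)$ forces $k+W-1$ zeros in $z$. Different runs force disjoint sets of zeros. For uniform $z$, applying (2) with $v_k=2^{k/2}2^{-(k+W-1)}$ gives
$$\mathbb E_z\bigl[2^{mq/2}\mathbf 1_{z\ne0}\bigr]\le\exp(5m2^{-W}).\tag{4}$$

Let $\chi=\mathbb Ee^{2\imath}$, and fix $q_0\in(0,1/2)$ with $\chi q_0\le R/8$. Call $z$ *near* if $q>q_0$, and *far* otherwise.

**Step 2: near arrays have small total weight.** Let $\mathbb Q_M$ be the probability measure with density $e^{I(M)}$ relative to the law of the scheme. Under $\mathbb Q_M$ the offsets remain independent and uniform. Given the offsets, all decoder entries are independent. The entries used by $M$ are tilted by $e^\imath$, and the others keep their original law.

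Let $G_M$ be the event that
$$|I(M)-nR|\le N^{2/3}\qquad\text{and}\qquad\sum_{z\text{ near}}e^{I(M\oplus z)-I(M)}\le e^{\varepsilon RN/2}.$$

**Lemma 4.** *For a sufficiently large constant $C_0$, we have $\mathbb Q_M(G_M)\to1$ as $N\to\infty$, uniformly in $M$.*

*Proof.* Under $\mathbb Q_M$, the variable $I(M)$ is a sum of $n$ bounded i.i.d. terms with mean $R$. Chebyshev's inequality handles the first condition.

For the second, take a family $\mathcal S$ of proper subsets of $\mathbb Z_m$, and put
$$\Sigma_{\mathcal S}=\sum_{z:\,S(z)\in\mathcal S}e^{I(M\oplus z)-I(M)}.$$
Let $0<\rho\le1$ and $s=1/(1+\rho)$. Subadditivity of $x^s$ and $x^\rho$ gives
$$\Sigma_{\mathcal S}^{s\rho}\le\sum_{S\in\mathcal S}Y_S^\rho,\qquad Y_S=\sum_{z:\,S(z)=S}e^{s(I(M\oplus z)-I(M))}.$$
Condition on the offsets and on the entries used by $M$, whose scores we call $\imath_a$. The set of changed tokens depends on $z$ only through $S$. The conditional mean of $Y_S$ is therefore
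$$\nu(S)\prod_{a\text{ changed}}e^{\varphi(s)-s\imath_a}.$$
Apply Jensen's inequality to $Y_S^\rho$, and then remove the conditioning. Since $1-s\rho=s$, each changed token contributes $e^{\rho\varphi(s)}\mathbb Ee^{(1-s\rho)\imath}=e^{-E(\rho)}$. Hence
$$\mathbb E_{\mathbb Q_M}Y_S^\rho\le\nu(S)^\rho\bigl(1-p+pe^{-E(\rho)}\bigr)^n\le\nu(S)^\rho e^{-npRF(\rho)/t}.$$
For large $N$ we have $nR\ge(1-2\varepsilon)m\ln2$. Thus
$$\mathbb E_{\mathbb Q_M}\Sigma_{\mathcal S}^{s\rho}\le\sum_{S\in\mathcal S}\nu(S)^\rho\,2^{-(1-2\varepsilon)F(\rho)\,mp/t}.\tag{5}$$
We split the near differences into two families.

*Case $u\le1/W$.* Here $p\ge tu(1-t/(2W))$. Also $2\varepsilon\le t/(2W)$ for large $W$. Each term of (5) is therefore at most $\nu(S)^\rho2^{-\beta|S|}$, where $\beta=(1-t/W)F(\rho)$.

Let $\rho_*=\min\{\rho_t,1\}$ and choose $\rho=\rho_*-C_1/W$. The concave function $F(x)-x$ is positive at $\rho_*/2$ and nonnegative at $\rho_*$. Between these points it is at least a positive constant times $\rho_*-x$. A large constant $C_1$ thus ensures $\beta-\rho\ge1/W$. Since $F$ is Lipschitz, we also have $\beta\ge\kappa_t-O(1/W)$.

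By (3), the right side of (5) is at most $\exp(C_2NW2^{-\kappa_tW})$, with $C_2$ independent of $C_0$. We have $s\rho\ge\rho_*/4$. If $C_0>8C_2/(R\rho_*)$, Markov's inequality gives
$$\mathbb Q_M\bigl(\Sigma_{\mathcal S}>\tfrac12e^{\varepsilon RN/2}\bigr)\to0.$$

*Case $1/W<u<1-q_0$.* Since $t\ge2$, we have $p\ge u(2-u)\ge(1+q_0)u$. Also $F(\rho)/(t\rho)\to1$ as $\rho\to0$. We can therefore fix constants $\rho\in(0,1]$ and $\eta>0$ such that, for large $W$,
$$(1-2\varepsilon)(1+q_0)F(\rho)/t\ge\rho+2\eta.$$
Use $|S|>m/W$, and apply (3) with $\beta=\rho+\eta$. The right side of (5) is at most
$$2^{-\eta m/W}\exp\bigl(O(m2^{-\eta W})\bigr).$$
For large fixed $W$, this tends to zero as $N\to\infty$. So $\Sigma_{\mathcal S}\le1$ with probability tending to one. Adding the two families proves the lemma. ∎

**Step 3: the second moment.** Let
$$\Xi=2^{-m}\sum_Me^{I(M)}\mathbf 1_{G_M}.$$
Lemma 4 gives $\mathbb E\Xi\ge1/2$ for large $N$. Moreover,
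$$\mathbb E\Xi^2\le2^{-2m}\sum_{M,z}\mathbb E\bigl[e^{I(M)+I(M\oplus z)}\mathbf 1_{G_M}\bigr].$$
By the definition of $G_M$, the near $z$ contribute at most $2^{-m}e^{nR+N^{2/3}+\varepsilon RN/2}$. This is at most $1$ for large $N$.

For far $z$, drop the indicator. Independence across tokens gives
$$\mathbb Ee^{I(M)+I(M\oplus z)}=(1-q^t+\chi q^t)^n\le e^{\chi Nq^t}.$$
The far $z$ with $q<30\cdot2^{-W}$ thus contribute at most $\exp(30^t\chi N2^{-tW})$ in total.

For $30\cdot2^{-W}\le q\le q_0$, both $\chi Nq^t$ and $5m2^{-W}$ are at most $(mq\ln2)/4$. By (4), each such value of $q$ contributes at most $1$. There are at most $m$ such values. The Cauchy–Schwarz inequality now gives
$$\mathbb P(\Xi>0)\ge\frac{1}{4\bigl(m+1+\exp(30^t\chi N2^{-tW})\bigr)}.\tag{6}$$

**Step 4: concentration.** Let $Y=\max_M\sum_{a\le n}\langle x_a,y_a(M)\rangle$. If $\Xi>0$, then $Y\ge nc_*-N^{2/3}/\lambda$.

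Replacing one token's offsets and decoder changes $Y$ by at most $2$. The bounded-differences inequality gives $\mathbb P(Y\ge\mathbb EY+x)\le e^{-x^2/(2n)}$ for $x\ge0$. Comparing this with (6),
$$\mathbb EY\ge nc_*-O(N2^{-tW/2})-o(N).$$
All estimates are uniform in the table. Therefore $\limsup\Delta\le\varepsilon+O(2^{-tW/2})$, which proves Theorem 1. ∎

### 7.3 Analysis 2: the gap of an arbitrary scheme (Theorem 2)

Let $X_1,X_2,\dots$ be independent uniform unit vectors. A *local code* of length $n$ consists of unit vectors $y_{j,a}$, for $1\le j\le2^L$ and $1\le a\le n$. Put $I_j=\sum_a\imath(X_a,y_{j,a})$, and define
$$\operatorname{err}(n,L)=\inf_{\text{local codes}}\Bigl(1-2^{-L}\,\mathbb E\max_je^{I_j}\Bigr).$$
This is nonnegative because $\mathbb Ee^{I_j}=1$. It is nonincreasing in $n$, because appending the same vector to all codewords leaves the expectation unchanged.

**Step 1: local errors add up.**

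**Lemma 5.** *Fix the layouts and decoders. Suppose there are $K$ disjoint intervals of $L$ bits, each met by at most $n$ layouts. Then*
$$\mathbb E\max_M\sum_{a\le N}\langle X_a,y_a(M)\rangle\le Nc_*-\frac{K\operatorname{err}(n,L)}{\lambda(1+ntW)}.$$

*Proof.* A layout meets at most $tW$ of the intervals, so each interval shares a token with at most $ntW$ others. Greedily select $K'\ge K/(1+ntW)$ intervals of which no two share a token.

Put $I(M)=\sum_{a\le N}\imath(X_a,y_a(M))$, and fix all bits outside the selected intervals. Then $e^{I(M)}$ is a product of one factor per selected interval and one factor for the remaining tokens. These factors involve disjoint sets of the $X_a$ and disjoint sets of free bits. The last factor involves no free bits and has mean one.

The expected maximum over the free bits is therefore at most $[2^L(1-\operatorname{err}(n,L))]^{K'}$. Summing over the outside bits gives
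$$\mathbb E\max_Me^{I(M)}\le2^m\bigl(1-\operatorname{err}(n,L)\bigr)^{K'}.$$
By Jensen's inequality, $\mathbb E\max_MI(M)\le NR-K'\operatorname{err}(n,L)$. Substituting $R=\lambda c_*-\Lambda(\lambda)$ finishes the proof. ∎

**Step 2: many intervals have few readers.**

**Lemma 6.** *Let $n,L\le W^{O(1)}$ be positive integers independent of $N$. Put $\mu=tV/r$, where $V=W+L$. Every sequence of hashed schemes satisfies*
$$\underline\Delta\ge W^{-O(1)}\operatorname{err}(n,L)\,\mathbb P(\mathrm{Poisson}(\mu)\le n).\tag{7}$$
*For aligned schemes, (7) also holds with $V=L=W$. For arbitrary schemes, with $V=W+L$,*
$$\underline\Delta\ge W^{-O(1)}\operatorname{err}(\lfloor\mu+2\rfloor,L).\tag{8}$$

*Proof.* A layout meets at most $t(W+L)$ of the $m$ circular intervals of length $L$. Take $\lfloor m/L\rfloor$ disjoint such intervals and average over their common rotations. For large $N$, some rotation makes the expected number of readers, averaged over the intervals, at most $\mu+1$. In the aligned case, the blocks themselves have this property with $V=W$.

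By Markov's inequality, at least a fraction $1/(\mu+2)$ of the intervals have at most $\mu+2$ expected readers. In a hashed scheme the number of readers is binomial. For each of these intervals, it is at most $n$ with probability at least
$$\mathbb P\bigl(\mathrm{Bin}(N,(\mu+2)/N)\le n\bigr)\longrightarrow\mathbb P(\mathrm{Poisson}(\mu+2)\le n)\ge e^{-2}\,\mathbb P(\mathrm{Poisson}(\mu)\le n).$$
Average Lemma 5 over the scheme. The infimum over tables is at most the average over a uniform table, so (7) follows.

For (8), first condition on the scheme. Then apply the same rotation and Markov argument to the actual numbers of readers. ∎

**Step 3: two bounds on local codes.**

**Lemma 7.** *Fix $\rho\ge0$, and write $E=E(\rho)$ and $E'=E'(\rho)$. For large $n$, if $L\ln2\ge nE'+\ln n$, then*
$$\ln\operatorname{err}(n,L)\ge n\bigl((1+\rho)E'-E\bigr)-L\ln2-O(1).$$

*Proof.* Each $I_j$ has the law of a sum $I$ of $n$ independent copies of $\imath$. Let $s=1/(1+\rho)$, and tilt this law by $e^{sI-n\varphi(s)}$. The tilted summands are bounded, have positive variance and have mean $\varphi'(s)$. By the Berry–Esseen theorem, there is a constant $B$ such that $|I-n\varphi'(s)|\le B$ has tilted probability at least $n^{-1/2}$ for large $n$.

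Put $\tau=n\varphi'(s)-B$. Undoing the tilt and using (1), we get, for large $n$,
$$\mathbb P(I\ge\tau)\ge n^{-1/2}e^{-nE'-sB}\ge2\cdot2^{-L}.$$
We also have
$$\max_je^{I_j}\le e^\tau+\sum_j(e^{I_j}-e^\tau)_+,\qquad \mathbb E(e^I-e^\tau)_+\le1-e^\tau\,\mathbb P(I\ge\tau).$$
Together these give $2^{-L}\mathbb E\max_je^{I_j}\le1-e^\tau2^{-L}$. The last identity in (1) completes the proof. ∎

We next use the product formula for Bessel functions [18]. If $j_1,j_2,\dots$ are the positive zeros of $J_{D/2-1}$, then
$$\mathbb Ee^{xT}=\prod_{k\ge1}\left(1+\frac{x^2}{j_k^2}\right).\tag{9}$$
In particular, $v\mapsto\Lambda(\lambda\sqrt v)$ is concave. Hence $\Lambda(\lambda\sqrt v)\ge v\Lambda(\lambda)$ for $0\le v\le1$.

**Lemma 8.** *For $n,L\ge1$,*
$$\ln\operatorname{err}(n,L)\ge-\frac{n\Lambda(\lambda)}{2(1-2^{-L})}-\lambda\sqrt n-L\ln2 .$$

*Proof.* Since $\sum_a\|\sum_jy_{j,a}\|^2\ge0$, two codewords $y,y'$ with distinct indices satisfy
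$$\sum_a\langle y_a,y'_a\rangle\ge-\frac n{2^L-1}.$$
Let $I,I'$ be their scores. We have $\|y_a+y'_a\|^2/4=(1+\langle y_a,y'_a\rangle)/2$. The inequality following (9) therefore gives
$$\ln\mathbb Ee^{(I+I')/2}=\sum_a\bigl[\Lambda(\lambda\|y_a+y'_a\|/2)-\Lambda(\lambda)\bigr]\ge-\frac{n\Lambda(\lambda)}{2(1-2^{-L})}.$$

Under the law with density proportional to $e^{(I+I')/2}$, the difference $I-I'$ is a sum of independent terms bounded by $2\lambda$. Each term is symmetric, by the reflection that exchanges $y_a$ and $y'_a$. The mean of $|I-I'|$ under this law is thus at most $2\lambda\sqrt n$. By Jensen's inequality,
$$\mathbb E\min\{e^I,e^{I'}\}=\mathbb E\bigl[e^{(I+I')/2}e^{-|I-I'|/2}\bigr]\ge e^{-\lambda\sqrt n}\,\mathbb Ee^{(I+I')/2}.$$
Finally, use $\max_je^{I_j}\le\sum_je^{I_j}-\min\{e^I,e^{I'}\}$. ∎

**Step 4: choosing the parameters.** Suppose that $y\ge0$ is fixed, $\mu=\Theta(W)$ and $n=\mu e^{-y}+O(\ln W)$. Stirling's formula gives
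$$\ln\mathbb P(\mathrm{Poisson}(\mu)=n)=ny-\mu(1-e^{-y})+O(\ln W).\tag{10}$$

Now fix $\rho>0$, and suppose the parameters of Lemma 6 satisfy $V=\Theta(W)$ and $L=F'(\rho)V+O(1)$. Since $F'=te^{-E}E'/R$ and $\mu=tV\ln2/R$, this says that
$$L\ln2=\mu e^{-E}E'+O(1).$$
Let $n$ be the largest integer with $nE'+\ln n\le L\ln2$. Then $n=\mu e^{-E}+O(\ln W)$, and Lemma 7 gives
$$\ln\operatorname{err}(n,L)\ge\rho L\ln2-nE-O(\ln W).$$
Combine this with (7) and with (10) at $y=E$. The terms $nE$ cancel, leaving
$$\log_2\underline\Delta\ge\rho L-F(\rho)V-O(\ln W).\tag{11}$$

*Part (a), $t\ge2$.* Take $\rho=\rho_t$ and $\theta=F'(\rho_t)\in(0,1)$. Let $L=\lceil\theta W/(1-\theta)\rceil$ and $V=W+L$, so that $L=\theta V+O(1)$. Since $F(\rho_t)=\rho_t$, the right side of (11) is $-\rho_tW-O(\ln W)$.

*Part (a), $t=1$.* Take $n=W^2$ and $L=\lceil(nR+\ln n)/\ln2\rceil$. Lemma 7 at $\rho=0$ gives $\operatorname{err}(n,L)=\Omega(1/n)$. Also $\mu=n+O(\sqrt n)$, so the Poisson probability in (7) is bounded away from zero.

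*Part (b).* Take $L=\lceil\log_2W\rceil$, so that $\mu=tW/r+O(\ln W)$, and take $n=\lfloor\mu e^{-\Lambda(\lambda)/2}\rfloor$. Lemma 8, (7) and (10) give
$$\ln\underline\Delta\ge-\mu\bigl(1-e^{-\Lambda(\lambda)/2}\bigr)-O(\sqrt W)=-\sigma_tW\ln2-O(\sqrt W).$$

*Part (c).* Take $L=V=W$, and let $\rho\in(0,\rho_t)$ solve $F'(\rho)=1$. The right side of (11) is $-\alpha_tW-O(\ln W)$. Since $F(\rho)<t\rho$ and $F(\rho)<\rho_t$,
$$\alpha_t=F(\rho)-\rho<(1-1/t)F(\rho)<(1-1/t)\rho_t .$$

*Part (d).* Take $L=\lceil\log_2W\rceil$, and apply Lemma 8 to (8). This proves Theorem 2. ∎

### 7.4 Analysis 3: comparing the exponents (Theorem 3)

Put $\xi_k=\lambda^2/j_k^2$. We have $\mathbb ET^2=1/D$ and $\mathbb ET^4=3/(D(D+2))$. Comparing Taylor coefficients in (9) gives
$$\sum_kj_k^{-2}=\frac1{2D},\qquad\sum_kj_k^{-4}=\frac1{2D^2(D+2)}.$$
Formula (9) also shows that $\Lambda(x)\le x^2/(2D)$ and that $\Lambda'(x)/x$ is decreasing for $x>0$. We draw three consequences.

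1. We have $R=\sup_x(xc_*-\Lambda(x))\ge Dc_*^2/2$.
2. We have $\Lambda(\lambda)\ge\lambda c_*/2$, and hence $\Lambda(\lambda)\ge R$.
3. The function $g=e^\Lambda$ satisfies the radial equation $g''+(D-1)g'/x=g$. Therefore $1-c_*^2=\Lambda''(\lambda)+(D-1)c_*/\lambda\le Dc_*/\lambda$.

When $2R<D$, the first and third consequences give
$$\sum_k\xi_k^2=\frac{\lambda^4}{2D^2(D+2)}\le\frac{2R^2}{(D+2)(1-2R/D)^4}.\tag{12}$$

**Lemma 9.** *If $D\ge16$, then $F(1)\le t/2$ at every rate.*

*Proof.* We must show that $1-e^{-E(1)}\le R/2$. This is immediate for $R\ge2$, so assume $R<2$. By (9),
$$2E(1)-R=\sum_kh(\xi_k),\qquad h(\xi)=3\ln(1+\xi)-4\ln(1+\xi/4)-\frac{2\xi}{1+\xi}.$$
We have $h(0)=0$ and, for $\xi\ge0$,
$$h'(\xi)=\frac{\xi(5-\xi)}{(1+\xi)^2(4+\xi)}\le\frac{5\xi}4 .$$
Hence $h(\xi)\le5\xi^2/8$. Since $(D+2)(1-2R/D)^4\ge18(3/4)^4>5$, inequality (12) gives
$$2E(1)\le R+R^2/4\le-2\ln(1-R/2),$$
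as required. ∎

*Proof of Theorem 3(a).* If $\rho_t\le1$, then $\kappa_t=\rho_t\le t/2$. Theorems 1 and 2(a) give the two bounds. The condition $\rho_t\le1$ is equivalent to $F(1)\le1$. It holds when $R\ge t$, because $F<t/R$. It holds when $t=2$ and $D\ge16$, by Lemma 9.

*Proof of Theorem 3(b).* Lemma 9 gives $\kappa_t\le t/2$, so the upper bound follows from Theorem 1. For the lower bound, (9) and (12) give
$$\frac{\Lambda(\lambda)}2-E(1)=\sum_k\Bigl[2\ln(1+\xi_k/4)-\tfrac12\ln(1+\xi_k)\Bigr]\le\frac14\sum_k\xi_k^2\le\frac{\delta R}2\le\frac{\delta\Lambda(\lambda)}2 .$$
Thus $E(1)\ge(1-\delta)\Lambda(\lambda)/2$. Concavity of $1-e^{-x}$ gives $F(1)\ge(1-\delta)\sigma_t$, and so
$$\min\{\rho_t,\sigma_t\}\le\frac{\kappa_t}{1-\delta}.$$
Parts (a) and (b) of Theorem 2 complete the proof. ∎
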